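# A Short Regret Analysis for Misspecified Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the Robust Linear Bandit (RLB) algorithm of Ghosh, Ray Chowdhury and Gopalan, which tests the rewards for linearity and then commits to a linear or an unstructured bandit strategy. Its regret guarantee was originally derived from three lemmas on confidence sets. We obtain it from one scalar tail bound, since the test statistic is a fixed linear combination of $d+1$ sample means.

The guarantee as printed is false, and we give a two-armed counterexample to each of its parts. For the unchanged algorithm we prove a corrected version with the same regret rates. The printed inequalities themselves follow when the sampling phase is lengthened by a factor depending only on the features and the linear strategy is run with failure probability $1/T$.

## 1 Introduction

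A learner facing $N$ unrelated arms for $T$ rounds pays a worst-case regret of order $\sqrt{NT}$. If the mean rewards are linear in known $d$-dimensional features, the OFUL algorithm (Abbasi-Yadkori, Pál and Szepesvári 2011) lowers this to $\tilde O(d\sqrt T)$. If they are not, OFUL can lose a constant amount in every round.

Ghosh, Ray Chowdhury and Gopalan (2017), henceforth GRG, designed RLB to choose between these two regimes. Their main result (GRG, Theorem 3) bounds its regret on linear models and on models with a non-sparse deviation from linearity. The proof solves a Lagrangian problem to project an ellipsoid, controls false alarms by self-normalized vector concentration, and treats missed detections in a third lemma. Two questions arise: (a) how much of this is needed, and (b) are the resulting error probabilities correct?

**Overview of results.**

1. We prove both parts of the regret guarantee by computing the mean and variance proxy of one scalar (Theorem 2 and Corollary 3). The analysis of the test uses only the Cauchy–Schwarz and Hoeffding inequalities. It never needs the ellipsoid to contain the true parameter. Like GRG, we quote the regret bounds of the two base algorithms.
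2. We show that the literal statement of GRG cannot be proved (Proposition 4). It omits the noise in the least-squares prediction and the cost of OFUL's failure event. Theorem 2 accounts for both.
3. We record a short proof of GRG's companion lower bound (Theorem 1).

**Related work.** The closest work is GRG. The algorithm, the bound on the ridge bias, and the splitting of regret by the outcome of the test all come from there, and the bias bound goes back to Abbasi-Yadkori et al. (2011). We know of no other proof of the RLB guarantee.

It is standard that scalar concentration suffices for least squares with a non-adaptive design; see Auer (2002), Chu et al. (2011), and Lattimore and Szepesvári (2020, Eq. (20.2)). Our step is to apply it to the whole test statistic, held-out arm included, so that one inequality serves both hypotheses.

Later papers treat misspecification with different algorithms and guarantees. Lattimore, Szepesvári and Weisz (2020) pay a term proportional to $T$ times the uniform approximation error. Cutkosky, Das and Purohit (2020) trade regret on linear instances against regret on arbitrary ones.

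## 2 Setup & Preliminaries

Arm $i$ has a feature vector $x_i\in\mathbb R^d$ with $\|x_i\|\le L$, and the features span $\mathbb R^d$. Rewards are independent. Those of arm $i$ are identically distributed, with mean $\mu_i$ and $R$-sub-Gaussian noise. The regret is $\sum_{t\le T}(\max_i\mu_i-\mu_{A_t})$, where $A_t$ is the arm played at time $t$.

We normalize so that all gaps are at most $1$ and $R\le1$. This covers the $[0,1]$-valued rewards from which GRG's constant $49$ comes. Write $\|v\|_V^2=v^\top Vv$ and $u_+=\max(u,0)$.

A *test tuple* is a list of $d+1$ arms whose first $d$ features are linearly independent. It is chosen before play, possibly at random, and we relabel its arms $1,\dots,d+1$. Let $\theta^\circ$ solve $x_i^\top\theta^\circ=\mu_i$ for $i\le d$, and put

$$x:=x_{d+1}=\sum_{i\le d}a_ix_i,\qquad \kappa:=1+\|a\|^2,\qquad \Delta:=x^\top\theta^\circ-\mu_{d+1}.$$

**Definition 1 (GRG's hypotheses).**

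- $\mathcal H_0$ (linear): $\mu_i=x_i^\top\theta^*$ for all $i$, where $\|\theta^*\|\le S$.
- $\mathcal H_1$ (non-sparse deviation): $|\Delta|\ge l_1>0$ with probability at least $1-\beta$ over the test tuple.

Given a regularized Gram matrix $V$ and a ridge estimate, OFUL plays optimistically over the $\|\cdot\|_V$-ball around the estimate with radius

$$D(V,\delta):=\sqrt\lambda\,S+R\sqrt{2\log\big(\det(V/\lambda)^{1/2}/\delta\big)}.$$

Set $n:=T-\log T$ and $g:=d\log\big(1+\frac{nL^2}{\lambda d}\big)$, and define

$$D_n:=\sqrt\lambda\,S+R\sqrt{2\log(1/\delta)+g},\qquad U:=4D_n\sqrt{ng},\qquad M:=49\sqrt{Nn}.$$

As usual for OFUL, we assume $D_n\ge1$, which holds for all large $T$. We use two published bounds, for any horizon $n'\le n$.

- **(F1)** Under $\mathcal H_0$, with probability at least $1-\delta$, OFUL has regret at most $D_n\sqrt{8ng}=U/\sqrt2$ (Abbasi-Yadkori et al. 2011; in this form, Lattimore and Szepesvári 2020, Theorems 19.2 and 20.5).
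- **(F2)** On every instance, MOSS (Audibert and Bubeck 2009) has expected regret at most $39\sqrt{Nn'}+N$ (Lattimore and Szepesvári 2020, Theorem 9.1). Since regret is also at most $n'$, its expected regret is at most $M$.

MOSS is the variant of UCB whose bound GRG use in their theorem.

## 3 Lower Bound under Sparse Deviation

The following form of GRG's Theorem 1 explains why $\mathcal H_1$ excludes sparse deviations. Their statement is the case $B=\tilde O(d\sqrt T)$.

**Theorem 1.** *Suppose an algorithm has expected regret at most $B=B(d,T)$ on every $d$-dimensional linear instance with means in $[-1,1]$. Then its expected regret is at least $T/4$ on some instance obtained from a linear one by changing the mean of a single arm.*

All proofs are in the appendix.

## 4 The Robust Linear Bandit Algorithm

RLB takes an integer $k\ge3$, a regularizer $\lambda>0$, and levels $\delta,\delta_s,\bar\delta\in(0,1)$. We add an integer $m\ge1$, which replaces each test sample by an average of $m$ pulls. **The case $m=1$ is GRG's algorithm.**

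**Step 1: Sampling.** Pull each test arm $mk$ times and record its sample mean $\hat\mu_i$. This takes $\tau:=m(d+1)k$ rounds. The interval $I_s$ has centre $\hat\mu_{d+1}$ and radius $r_s:=\sqrt{\log(1/\delta_s)/(2k)}$.

**Step 2: Prediction.** Compute

$$V:=\lambda I+k\sum_{i\le d}x_ix_i^\top,\qquad \hat\theta:=kV^{-1}\sum_{i\le d}\hat\mu_ix_i .$$

Let $I_e:=\{x^\top\theta:\|\theta-\hat\theta\|_V\le D(V,\bar\delta)\}$. By Cauchy–Schwarz and its equality case, this interval has centre $x^\top\hat\theta$ and radius $r_p:=D(V,\bar\delta)\|x\|_{V^{-1}}$.

**Step 3: Test.** Widen both intervals by the factor $\sqrt{\log k}$, as in GRG's appendix. They then meet exactly when $|Z|\le\rho$, where

$$Z:=x^\top\hat\theta-\hat\mu_{d+1},\qquad \rho:=(r_p+r_s)\sqrt{\log k}.$$

If $|Z|\le\rho$, start OFUL for the remaining rounds. Otherwise start MOSS.

## 5 Regret Analysis

GRG take $\tau=\log T$, while we need only $\tau\ge\log T$. In our notation, their error terms are

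$$\delta_1:=\exp\Big(-\frac{k(\rho-r_p)^2}{2R^2}\Big),\qquad \delta_2:=\exp\Big(-\frac{k(l_1-\rho)^2}{2R^2}\Big),$$

the second under the condition $l_1>\rho$. Their Theorem 3 asserts that, for constants $c_1,c_2,\delta$,

$$\mathbb E R_{RLB}(T)\le c_1(d+1)k+(1-\delta_1)U+\delta_1M\quad\text{under }\mathcal H_0,\tag{A}$$

$$\mathbb E R_{RLB}(T)\le c_1(d+1)k+(1-\delta_2-\beta)M+c_2(\delta_2+\beta)n\quad\text{under }\mathcal H_1.\tag{B}$$

Error terms depend on the test tuple. If the tuple is random, each error term in a regret bound stands for its average. Conditions are then imposed on every possible tuple, and constants are maximized over tuples.

### 5.1 Regret of RLB

**Theorem 2 (Regret guarantees for RLB).** *Let $b:=\lambda|x^\top V^{-1}\theta^\circ|$ be the ridge bias, and let*

$$p_1:=2\exp\Big(-\frac{mk(\rho-r_p)^2}{2\kappa R^2}\Big),\qquad p_2:=\exp\Big(-\frac{mk(l_1-\rho-b)_+^2}{2\kappa R^2}\Big).$$

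*(a) Under $\mathcal H_0$,*
$$\mathbb E R_{RLB}(T)\le\tau+\delta T+U/\sqrt2+p_1M.$$

*(b) Under $\mathcal H_1$, with $q:=\min(1,p_2+\beta)$,*
$$\mathbb E R_{RLB}(T)\le\tau+(1-q)M+qn.$$

For a fixed instance and fixed parameters, $\|V^{-1}\|=O(1/k)$. Hence, as $k\to\infty$,

$$b=O(1/k),\qquad \rho=O\big(\log k/\sqrt k\big),\qquad \delta_1\le\delta_s^{(\log k)/(4R^2)}\to0. \tag{1}$$

The last bound uses $\rho-r_p\ge r_s\sqrt{\log k}$.

**Corollary 3 (The printed inequalities).** *Let $m\ge2\kappa$ and $\delta\le1/T$. Put $c_1=m+1$ and $c_2=e^{kb^2/R^2}=1+O(1/k)$. Then (A) holds if $\delta_1\le1/4$, and (B) holds if $l_1>\rho$ and $\delta_2+\beta\le1$.*

By (1), the condition $\delta_1\le1/4$ is automatic when $\delta_s\le1/256$. GRG's experiments use $0.001$.

**Implication.** The unchanged algorithm has the rates announced by GRG. Fix an instance, and take $m=1$, $\delta=1/T$ and $k=\lceil K\log T\rceil$ with a constant $K\ge\max(1,4\kappa R^2/l_1^2)$. For large $T$, (1) gives $p_1=2\delta_1^{1/\kappa}\le N^{-1/2}$. It also gives $\rho+b\le l_1/2$, so $p_2\le T^{-1/2}$. The regret is therefore

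- $O(\log T)+\tilde O(d\sqrt T)$ under $\mathcal H_0$;
- $O(\log T)+O(\sqrt{NT})+\beta T$ under $\mathcal H_1$.

The term of order $\beta T$ is present in (B) as well.

### 5.2 Why a Correction Is Needed

**Proposition 4.** *Let $m=1$, and fix $\lambda,\delta_s,\bar\delta$. For constants $c_1,c_2$ independent of $T$, inequality (A) can fail for every fixed $\delta$, and inequality (B) can fail however $\delta$ is chosen. Both failures occur with $d=1$, $N=2$ and $\tau=\lceil\log T\rceil$.*

***Remark:*** GRG's missed-detection lemma applies the separation $l_1$ to the noisy prediction $x^\top\hat\theta$, whereas $\mathcal H_1$ provides it only for $x^\top\theta^\circ$. The factor $\kappa$ measures the omitted noise, and it is the right factor for this test. Under Gaussian noise of variance $R^2$, the statistic $Z$ is normal with variance asymptotic to $\kappa R^2/(mk)$.

## 6 Conclusion and Future Work

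Both halves of the RLB guarantee follow from one tail bound for a weighted sum of sample means. That bound also shows how the geometry of the test arms enters, through $\kappa$. It would be useful to know how to select a tuple with small $\kappa$ while keeping the deviation $\Delta$ large.

## References

Abbasi-Yadkori, Y.; Pál, D.; and Szepesvári, C. 2011. Improved algorithms for linear stochastic bandits. *NIPS*.

Audibert, J.-Y., and Bubeck, S. 2009. Minimax policies for adversarial and stochastic bandits. *COLT*.

Auer, P. 2002. Using confidence bounds for exploitation-exploration trade-offs. *JMLR* 3:397–422.

Chu, W.; Li, L.; Reyzin, L.; and Schapire, R. 2011. Contextual bandits with linear payoff functions. *AISTATS*, 208–214.

Cutkosky, A.; Das, A.; and Purohit, M. 2020. Upper confidence bounds for combining stochastic bandits. arXiv:2012.13115.

Ghosh, A.; Ray Chowdhury, S.; and Gopalan, A. 2017. Misspecified linear bandits. *AAAI*, 3761–3767. arXiv:1704.06880.

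Lattimore, T., and Szepesvári, C. 2020. *Bandit Algorithms*. Cambridge University Press.

Lattimore, T.; Szepesvári, C.; and Weisz, G. 2020. Learning with good feature representations in bandits and in RL with a generative model. *ICML*. arXiv:1911.07676.

## Appendix

### Proof of Theorem 1

We keep GRG's pigeonhole step and replace their change of measure by the standard needle-in-a-haystack argument (cf. Lattimore, Szepesvári and Weisz 2020, Section 2).

Take $\theta^*=e_1/2$ and Gaussian noise. Use one arm with feature $e_1$ and at least $8B$ further arms with first coordinate in $[0,1/2]$, so that the features span $\mathbb R^d$. Each further arm has gap at least $1/4$, so together they receive at most $4B$ pulls in expectation. One of them, say $j$, is therefore never pulled with probability at least $1/2$.

Raise $\mu_j$ to $1$. The two runs can be coupled to agree until the first pull of $j$, so that probability is unchanged. When $j$ is never pulled, the regret is now at least $T/2$. ∎

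### Proof of Theorem 2

Condition on the test tuple and put $w_i:=k\,x^\top V^{-1}x_i$. These weights are deterministic, and

$$Z=\sum_{i\le d}w_i\hat\mu_i-\hat\mu_{d+1}.$$

Since $k\sum_{i\le d}x_ix_i^\top=V-\lambda I$, we have

$$\mathbb EZ=x^\top V^{-1}(V-\lambda I)\theta^\circ-\mu_{d+1}=\Delta-\lambda x^\top V^{-1}\theta^\circ,$$

$$\|w\|^2=k\,x^\top V^{-1}(V-\lambda I)V^{-1}x\le k\,x^\top V^{-1}x=\langle w,a\rangle\le\|w\|\|a\|.$$

Thus $|\mathbb EZ-\Delta|=b$ and $1+\|w\|^2\le\kappa$. The errors $\hat\mu_i-\mu_i$ are independent and $R/\sqrt{mk}$-sub-Gaussian. Hoeffding's inequality gives, for either sign and every $t\ge0$,

$$\mathbb P\big(\pm(Z-\mathbb EZ)\ge t\big)\le\exp\Big(-\frac{mkt^2}{2\kappa R^2}\Big).\tag{2}$$

Sampling costs at most $\tau$. At most $n$ rounds remain, and their reward draws are independent of the test.

**(a)** Here $\theta^\circ=\theta^*$ and $\Delta=0$. As $V\succeq\lambda I$,

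$$|\mathbb EZ|=b\le\lambda\|x\|_{V^{-1}}\|\theta^*\|_{V^{-1}}\le\sqrt\lambda\,S\|x\|_{V^{-1}}\le r_p.$$

MOSS is therefore chosen only if $|Z-\mathbb EZ|>\rho-r_p\ge0$, which has probability at most $p_1$ by (2). By (F2), this branch contributes at most $p_1M$. By (F1), the OFUL branch contributes at most $U/\sqrt2+\delta T$. Average over the tuple.

**(b)** If $|\Delta|\ge l_1$, then $|\mathbb EZ|\ge l_1-b$. OFUL is then chosen only if $Z$ deviates from its mean by at least $l_1-b-\rho$ in the direction of zero. By (2), this has probability at most $p_2$. Averaging over the tuple, OFUL is chosen with probability at most $q$.

OFUL costs at most $n$, and MOSS costs at most $M':=\min(M,n)$ in expectation. Hence

$$\mathbb ER_{RLB}(T)\le\tau+M'+q(n-M')\le\tau+(1-q)M+qn.\qquad∎$$

### Proof of Corollary 3

For (A), substitute into Theorem 2(a) the bounds

$$p_1\le2\delta_1^2\le\delta_1,\qquad 1/\sqrt2\le1-\delta_1,\qquad \tau+\delta T\le c_1(d+1)k.$$

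For (B), apply $u^2\le2(u-b)_+^2+2b^2$ with $u=l_1-\rho>0$. This gives $p_2\le c_2\delta_2$, so $q\le c_2q_0$, where $q_0:=\delta_2+\beta\le1$. If $M\le n$, then

$$M+q(n-M)\le M+c_2q_0(n-M)\le(1-q_0)M+c_2q_0n,$$

and Theorem 2(b) applies. If $M>n$, the right side of (B) is at least the trivial bound $\tau+n$. ∎

### Proof of Proposition 4

Let $k\to\infty$ through multiples of $3$, and let $T=\lfloor e^{2k}\rfloor$.

*Failure of (A).* Take features $1$ and $0$, with $\theta^*=S=1/2$ and standard Gaussian noise. Since $p_1\to0$, the test selects OFUL with probability tending to $1$. OFUL first plays the arm with feature $1$. With a positive probability independent of $T$, the reward is so negative that the whole confidence interval lies below zero. OFUL then plays the arm with feature $0$, which never changes that interval. The expected regret is $\Omega(T)$, whereas the right side of (A) is $\tilde O(\sqrt T)$.

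*Failure of (B).* Take features $(1,2)$ and Bernoulli rewards with means $(2/3,1/3)$, so that $R=1/2$. The two orderings of the arms give $|\Delta|=1$ and $|\Delta|=1/2$. Thus $\mathcal H_1$ holds with $l_1=1/2$ and $\beta=0$. By (1), $\delta_2=e^{-k/2+o(k)}$, so the right side of (B) is at most $T^{3/4+o(1)}$.

Let $E$ be the event that the sample means are exactly $(1/3,2/3)$. Since $k/3$ is a mode of $\mathrm{Bin}(k,1/3)$,

$$\mathbb P\big(\mathrm{Bin}(k,\tfrac23)=\tfrac k3\big)=2^{-k/3}\,\mathbb P\big(\mathrm{Bin}(k,\tfrac13)=\tfrac k3\big)\ge\frac{2^{-k/3}}{k+1}.$$

The second arm is symmetric, so $\mathbb P(E)\ge2^{-2k/3}(k+1)^{-2}$.

On $E$ the sample means fit $\theta=1/3$ exactly, and $|Z|=O(1/k)$ for either ordering. Since $\rho\ge r_s=\Theta(k^{-1/2})$, the test selects OFUL for large $k$. Rewards are nonnegative, so the upper end of OFUL's confidence interval is always positive. It therefore always plays the arm with feature $2$, whose gap is $1/3$. Hence

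$$\mathbb ER_{RLB}(T)\ge\tfrac13\,\mathbb P(E)\,(T-2k)\ge T^{1-(\log2)/3-o(1)}.$$

As $1-(\log2)/3>0.768>3/4$, inequality (B) fails for large $k$. ∎
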